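\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{tcolorbox}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\declaretheorem[style=definition]{remark}
\declaretheorem[style=definition,numbered=no]{example}

\newcommand{\obj}{\mathcal{I}_{\mathrm{EBIM}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ds}{\,\mathrm{d}s}

\title{Optimal Coupling Around Deterministic Mappings:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the structure theorem of Ebrahimi, Chen, and
Khisti for Entropy-Bounded Information Maximization (EBIM). That theorem names
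the optimal encoder when the rate is slightly above or below the entropy of a
deterministic mapping. A dimension count shows that some optimal encoder
randomizes at most one source symbol, after which it suffices to compare
integrals in one variable. The argument gives exact optimality for all
sufficiently small changes of rate. Optimality holds locally around every
deterministic mapping, and globally when no other partition of the source has the
same entropy. When several partitions do, the original global statement can fail,
and we determine the optimum in that case as well. We also shorten the proof of
the greedy guarantee for EBIM and show that the two locally optimal
transformations do not generate the whole optimal curve.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let a source $X\sim p_X$ on a finite alphabet pass through a possibly random
encoder, $X\xrightarrow{p_{T|X}}T$. Under logarithmic loss, the quality of the
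code $T$ is measured by $I(X;T)$, and its rate by $H(T)$. In their work on
minimum entropy coupling with bottleneck, Ebrahimi, Chen, and
Khisti~\cite{eck} design the encoder by solving the following problem:

\begin{tcolorbox}[title={Entropy-Bounded Information Maximization (EBIM)},
  colback=white,boxrule=.8pt]
\begin{equation}\label{eq:ebim}
  \obj(p_X,R)=\max_{p_{T|X}}\ I(X;T)\qquad\text{s.t.}\quad H(T)\le R .
\end{equation}
\end{tcolorbox}

A deterministic encoder $T=g(X)$ is optimal at its own rate $R_g=H(g(X))$. The
main structural result of~\cite{eck}, their Theorem~3, concerns the nearby rates
$R_g\pm\eps$. It asserts that one transfer of probability mass in the matrix
$p_{XT}$ is optimal. To raise the rate, the mass goes to a new column from the
cell that holds the smallest share of its column. To lower the rate, it goes to
the largest column from the smallest cell of the smallest column.

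The proof in~\cite{eck} expands a general perturbation in elementary transfers,
with one coefficient per empty cell. It estimates $\mathrm{d}I/\mathrm{d}H$ as a
quotient of two double sums, sorts out its singular limits, and optimizes over
the coefficients. We avoid this multivariate calculation. If the support of an
encoder leaves two degrees of freedom, then one direction is tangent to the
entropy constraint. Concavity of $H(T)$ permits a step either way along it, and
convexity of $I(X;T)$ says that one of the two steps loses nothing. Hence only
single transfers need to be compared. Apart from these two textbook convexity
facts~\cite[Section~2.7]{cover}, the proof uses compactness and one-variable
calculus.

The statement in~\cite{eck} needs two qualifications, both about ties. A tie
between cells must be resolved in favor of the smaller cell. If different
partitions of the source have the same entropy, the global optimum comes from the
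best of them. We show that neither qualification can be dropped. In the absence
of ties, we prove the statement as printed.

Section~\ref{sec:ebim} presents the reduction to a single transfer.
Section~\ref{sec:greedy} treats the greedy guarantee of~\cite{eck}, and
Section~\ref{sec:main} states the main theorem. Theorems~1--3 are numbered as
in~\cite{eck}. Section~\ref{sec:app} applies the method to a conjecture from that
paper. Complete proofs are in Appendix~\ref{sec:proofs}; the main theorem needs
only Sections~\ref{pf:edge} and~\ref{pf:main}.

\section{Related Work}\label{sec:related}

\paragraph{Entropy-Constrained Encoders}
The closest work is~\cite{eck}, to which we owe the three theorems, the two
transfer rules, and the use of elementary transfers. Its proof of Theorem~3
compares fixed directions in the limit of vanishing mass. It also treats entropy
changes as additive over transfers, which neglects terms of the same order as the
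one that selects the cell when the rate is raised. Our proof needs no such
additivity. Later work adds common randomness and a classification constraint to
the coupling problem~\cite{nguyen}, or studies constrained entropy maximization
over contiguous aggregations~\cite{bruno}. We know of no other proof of the
structure theorem.

\paragraph{Convexity and Extreme Points}
Convexity is the usual reason that deterministic encoders are optimal under a
cardinality constraint~\cite{kurkoski} or an entropy
penalty~\cite{strouse,geiger}. Kolchinsky, Tracey, and Van
Kuyk~\cite{kolchinsky} observed that a hard entropy constraint calls for random
encoders too. In optimization, an upper bound on a concave function is called a
reverse convex constraint. Hillestad and Jacobsen~\cite{hillestad} showed that a
linear program with one such constraint has a solution on an edge of the
underlying polytope. Lemma~\ref{lem:edge} is a version of this classical edge
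principle, which we prove directly. Our contribution is its use for EBIM.

\section{Entropy-Bounded Information Maximization}\label{sec:ebim}

Let $X$ take the values $1,\dots,n$, each with positive probability, and let $T$
take values in $\{1,\dots,m\}$. We take $m>n$, so that a new column is always
available. Logarithms are natural, and $h$ is the binary entropy function. A
\emph{coupling} is a nonnegative $n\times m$ matrix $P$ with row sums $p_X$. We
write $I(P)$ and $H_T(P)$ for the values of $I(X;T)$ and $H(T)$ under $P$. On the
compact convex set of couplings, both are continuous, $I$ is convex, and $H_T$ is
concave. A mapping $g$ gives the deterministic coupling $P_g$, whose positive
cells are $(x,g(x))$.

The relation $I(X;T)=H(T)-H(T|X)$ shows that $\obj(p_X,R)\le R$. A feasible
coupling reaches this bound precisely when $H(T)=R$ and $H(T|X)=0$. This is the
argument given in~\cite{eck} for the first theorem.

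\begin{theorem}\label{thm:det}
The equality $\obj(p_X,R)=R$ holds exactly when $R=R_g$ for some mapping $g$.
\end{theorem}

At all other rates, one additional positive cell is enough.

\begin{restatable}{lemma}{edgelemma}\label{lem:edge}
Let $\mathcal K$ be a closed set of couplings. Among the maximizers of $I$ over
$\{Q\in\mathcal K:H_T(Q)\le R\}$, let $P$ have the largest Euclidean norm.
Suppose that $\mathcal K$ contains all couplings sufficiently close to $P$. Then
either $P$ is deterministic, or $P$ has exactly $n+1$ positive cells and
$H_T(P)=R$.
\end{restatable}

The proof is in Section~\ref{pf:edge}. A coupling with $n+1$ positive cells
arises from some $P_g$ by a \emph{transfer}, which moves a mass $\delta$ from a
cell $(x,g(x))$ to another cell $(x,t)$. Let $p=p_X(x)$, and let $a\ge p$ and
$b\ge0$ be the sums of columns $g(x)$ and $t$ in $P_g$. After the transfer,
\begin{align}
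  H(T)-R_g&=\int_0^\delta\log\frac{a-s}{b+s}\ds ,\label{eq:rate}\\
  H(T|X)&=\int_0^\delta\log\frac{p-s}{s}\ds .\label{eq:loss}
\end{align}
Both identities hold at $\delta=0$ and are verified by differentiation. For small
$\delta$, the rate is strictly increasing if $b<a$ and strictly decreasing if
$b\ge a$. Thus, for small $\eps>0$, each transfer reaches one of the rates
$R_g\pm\eps$ with a unique small mass $\delta$, and $\delta\to0$ as $\eps\to0$.

\subsection{Greedy Search for Deterministic Mappings}\label{sec:greedy}

Order the source probabilities as $p_1\ge\dots\ge p_n$, with $n\ge2$. The search
in~\cite[Algorithm~1]{eck} starts from $T=X$ and returns it if $H(X)\le R$.
Otherwise, each round forms two candidates from the current coupling. The first
merges its two smallest nonempty columns, and the second merges its two largest.
The search returns the first candidate that is feasible. If neither is, it
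continues from the second.

\begin{restatable}{theorem}{greedytheorem}\label{thm:greedy}
The mutual information $\widehat I$ returned by the greedy search satisfies
$\widehat I\ge\obj(p_X,R)-h(p_2)$.
\end{restatable}

The reason is that each round can be undone by answering one binary question,
whose entropy is at most $h(p_2)$. See Section~\ref{pf:greedy}.

\subsection{Optimal Coupling Around Deterministic Mappings}\label{sec:main}

The two rules of~\cite{eck} select the following transfers from $P_g$.
\begin{itemize}
\item \textbf{Upward rule.} Take a positive cell that minimizes $p/a$, and
transfer mass to an empty column.
\item \textbf{Downward rule} (for $R_g>0$). Take the smallest positive cell of a
smallest nonempty column, and transfer mass to another column of largest sum.
\end{itemize}
If several cells qualify, we take one with the least $p$. Any remaining choice is
arbitrary. Let $P_g^{+}(\eps)$ and $P_g^{-}(\eps)$ be the resulting couplings at
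the rates $R_g+\eps$ and $R_g-\eps$. Finally, let
\[
  \N_g=\bigl\{P:\ P(x,g(x))\ge p_X(x)/2\ \text{ for all }x\bigr\}.
\]
This is a closed neighborhood of $P_g$ in the set of couplings, and it contains
no other deterministic coupling.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Fix a mapping $g$ and a sign $\pm$, with $R_g>0$ if the sign is minus. Then
$\obj(p_X,R_g)=R_g$, and the following hold for $R=R_g\pm\eps$ and all
sufficiently small $\eps>0$.
\begin{enumerate}
\item[(i)] $P_g^\pm(\eps)$ maximizes $I$ over the couplings in $\N_g$ with
$H_T\le R$.
\item[(ii)] $\obj(p_X,R)=\max\bigl\{I(P_f^\pm(\eps)):R_f=R_g\bigr\}$. In
particular, $P_g^\pm(\eps)$ attains $\obj(p_X,R)$ if the partition induced by
$g$ is the only one with entropy $R_g$.
\end{enumerate}
\end{restatable}

Section~\ref{pf:main} contains the proof. Shrinking the code alphabet only
removes competitors, so these optimizers remain optimal for any smaller $m$ that
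accommodates them.

\begin{remark}
For almost every $p_X$, all partitions have different entropies, so the last
assertion of (ii) applies to every $g$. Indeed, given two partitions, some pair
of symbols is separated by just one of them. As $p_X$ approaches the uniform
distribution on that pair, their entropies approach $\log2$ and $0$. The
difference is therefore a nonzero analytic function on the open simplex, and it
vanishes only on a null set.
\end{remark}

Theorem~3 of~\cite{eck} asserts global optimality for every $g$. The next example
shows that, in both directions, the maximum over $f$ cannot be omitted.

\begin{example}
Let $p_X=[0.4,\,0.3,\,0.2,\,0.1]$. Let $g$ induce the partition
$\{1,2\},\{3,4\}$ and let $f$ induce $\{1,3,4\},\{2\}$, so that
$R_f=R_g=h(0.3)$. The least ratio $p/a$ is $1/3$ for $g$ and $1/7$ for $f$.
By~\eqref{eq:gain} below, $I(P_f^+(\eps))>I(P_g^+(\eps))$ for all small $\eps$.
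Both downward transfers have $(a,b)=(0.3,0.7)$, so they move the same mass. Since
$p=0.1$ for $g$ and $p=0.3$ for $f$, identity~\eqref{eq:loss} gives
$I(P_g^-(\eps))>I(P_f^-(\eps))$.
\end{example}

\section{Application: The Optimal Curve at All Rates}\label{sec:app}

It is conjectured in~\cite[Section~3.2]{eck} that the two rules recover
$\obj(p_X,R)$ for every $R$. We read this as follows: apply either rule to any
deterministic mapping, with any mass $0\le\delta\le p$, and keep the best
feasible result. Lemma~\ref{lem:edge}, with $\mathcal K$ the set of all
couplings, proves that this procedure is optimal if \emph{all} transfers are
admitted. The two rules alone do not suffice.

\begin{restatable}{proposition}{curveprop}\label{prop:curve}
There are $\tau\in(0,1)$ and $R$ such that, for
$p_X=\frac1{15}[1,\,2,\,4-\tau,\,8+\tau]$, no optimal coupling arises from a
deterministic mapping by one upward or downward transfer of any mass.
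\end{restatable}

At $\tau=0$, two cells tie under the upward rule, and the smaller one is strictly
better. This also shows that the tie-breaking convention matters. A slight
perturbation then makes the rule choose the other cell. The details are in
Section~\ref{pf:curve}.

\section{Conclusion}

An optimal EBIM encoder needs at most one randomized symbol. This reduces the
structure theorem of~\cite{eck} to a comparison of the
integrals~\eqref{eq:rate} and~\eqref{eq:loss}, which also resolves all ties. Our
proof gives no explicit range of $\eps$. Finding one, and identifying the best
transfer far from deterministic rates, are natural next questions.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:edge}}\label{pf:edge}

\edgelemma*

\begin{proof}
Suppose $P$ has $n+d$ positive cells. The matrices $V$ that have zero row sums
and vanish wherever $P$ does form a space of dimension $d$. Along this space
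$H_T$ is differentiable at $P$, because empty columns stay empty.

If $d\ge2$, choose $V\ne0$ along which the derivative is zero. Concavity gives
$H_T(P\pm sV)\le H_T(P)\le R$ for small $s>0$. If $d=1$ and $H_T(P)<R$, choose
any $V\ne0$; continuity gives $H_T(P\pm sV)\le R$ for small $s>0$. In either case
$P+sV$ and $P-sV$ are feasible members of $\mathcal K$. By convexity of $I$, both
are maximizers. One of them has larger norm than $P$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{pf:greedy}

\greedytheorem*

\begin{proof}
If $R\ge H(X)$, the output $T=X$ is optimal. Otherwise put $T_i=\max\{X,i\}$. Up
to labels, round $i$ starts from $T_i$, which has $H(T_i)>R$, and its second
candidate is $T_{i+1}$. Merging columns with sums $a$ and $b$ lowers the entropy
by $\int_0^a\log\frac{b+s}{a-s}\ds$. This amount increases with $b$ and, by
symmetry, with $a$. So if the search stops in round $i$, either candidate gives
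$\widehat I\ge H(T_{i+1})$. Now $T_i$ is determined by $T_{i+1}$ and the
indicator of $X=i+1$. As $p_{i+1}\le p_2\le1/2$,
\[
  \obj(p_X,R)\le R<H(T_i)\le H(T_{i+1})+h(p_{i+1})\le\widehat I+h(p_2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\maintheorem*

\begin{proof}
At rate $R_g$, the coupling $P_g$ meets the bound $I\le H_T\le R_g$. All limits
below are taken as $\eps\to0$.

\medskip\noindent\textbf{Step 1: Reduction to single transfers.}
Let $Q$ be optimal at rate $R$, either globally or within $\N_g$. Then
\[
  I(P_g^\pm(\eps))\le I(Q)\le H_T(Q)\le R,
\]
and both ends tend to $R_g$. Every limit point of such optimizers therefore has
$I=H_T=R_g$, so it is some $P_f$ with $R_f=R_g$. By compactness, the global
optimizers eventually lie in the union of the corresponding neighborhoods $\N_f$.
Hence (ii) follows from (i), applied to these finitely many $f$.

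Likewise, the optimizers within $\N_g$ converge to $P_g$, its only deterministic
member. So Lemma~\ref{lem:edge} applies with $\mathcal K=\N_g$ for small $\eps$.
Members of $\N_g$ are positive on all cells $(x,g(x))$. Thus some optimizer is
either $P_g$ or a small transfer from $P_g$ with $H_T=R$. There are finitely many
transfers, and $\eps$ determines the mass of each. It remains to compare them in
pairs for small $\eps$.

\medskip\noindent\textbf{Step 2: The rate $R_g+\eps$.}
Subtracting~\eqref{eq:loss} from~\eqref{eq:rate} gives the gain of a transfer
over $P_g$:
\[
  I-R_g=\int_0^\delta\log\Bigl(\frac{a-s}{p-s}\cdot\frac{s}{b+s}\Bigr)\ds .
\]
Near $s=0$, the integrand is negative if $b>0$ and nonnegative if $b=0$. So only
transfers with $b=0$ matter. For these, \eqref{eq:rate} reads
$\eps=a\,h(\delta/a)\sim\delta\log(1/\delta)$. Hence
$\delta\sim\eps/\log(1/\eps)$, and
\begin{equation}\label{eq:gain}
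  I-R_g=\Bigl(\log\frac ap+o(1)\Bigr)\frac{\eps}{\log(1/\eps)} .
\end{equation}
A smaller ratio $r=p/a$ is therefore strictly better.

To compare cells with the same $r$, put $u=\delta/a$. Then $h(u)=r\eps/p$, so a
smaller $p$ gives a larger $u$, and
\[
  I-R_g=\eps\cdot\frac{u}{h(u)}\cdot\frac1u\int_0^u\log\frac{1-s}{r-s}\ds .
\]
If $r=1$, this is zero for every $u$. If $r<1$, it increases strictly with $u$:
the factor $u/h(u)$ increases by concavity of $h$, and the last factor is the
average of a positive increasing function. So the upward rule is optimal.

\medskip\noindent\textbf{Step 3: The rate $R_g-\eps$.}
Here $P_g$ is infeasible, and the competing transfers have $b\ge a$. Each has
$I=R-H(T|X)$, so we must minimize $H(T|X)$. By~\eqref{eq:rate}
and~\eqref{eq:loss},
\[
  \eps/\delta\to\log(b/a),\qquad H(T|X)\sim\delta\log(1/\delta).
\]
Mark the parameters of the downward rule with a star. Every competitor has
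$a\ge a_*$ and $b\le b_*$. If either inequality is strict, then
\[
  \frac{\delta_*}{\delta}\to\frac{\log(b/a)}{\log(b_*/a_*)}<1 .
\]
So eventually $\delta_*\le c\,\delta$ for a constant $c\in(0,1)$, which gives
$\delta_*\log(1/\delta_*)\le(c+o(1))\,\delta\log(1/\delta)$. Such a competitor
is strictly worse. If instead $(a,b)=(a_*,b_*)$, then $\delta=\delta_*$
by~\eqref{eq:rate}, and $p\ge p_*$. Since~\eqref{eq:loss} increases with $p$, this
competitor is no better. So the downward rule is optimal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curve}}\label{pf:curve}

\curveprop*

\begin{proof}
Begin with $\tau=0$, and let $g$ induce $\{1,2\},\{3,4\}$, so that
$R_g=h(3/15)$. No other partition has this entropy. The seven partitions with two
blocks have the entropies $h(k/15)$ for $k=1,\dots,7$. With three or more blocks,
those not containing symbol $4$ have total mass between $3/15$ and $7/15$, so the
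entropy exceeds $h(3/15)$.

Fix a small $\eps$, and put $R=R_g+\eps$ and $P=P_g^+(\eps)$. Symbols $1$ and $3$
share the least ratio $1/3$, so $P$ moves mass from symbol $1$. Up to column
labels, $P$ is the only optimizer with at most five positive cells. Indeed, by
Step~1 such an optimizer is $P_g$ or a small transfer from it. Its gain is
positive, so it is a transfer with $b=0$. All ratios here are below $1$, so the
gain increases strictly with $\delta$, which forces $H_T=R$. The comparisons of
Step~2 are then strict.

For $\tau>0$, the same transfer from $P_g$ has the same values of $H_T$ and $I$.
Suppose that, for every small $\tau>0$, one of the rules produces an optimizer
$Q_\tau$ at rate $R$. Any limit point as $\tau\to0$ is feasible for $\tau=0$, has
at most five positive cells, and has information at least $I(P)$. It therefore
equals $P$ up to labels. So for some small $\tau>0$, after relabeling, $Q_\tau$
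has the same positive cells as $P$.

Only two transfers give this support. The first moves mass of symbol $1$ from
$P_g$ to an empty column. But the upward rule selects symbol $3$, since
$(4-\tau)/12<1/3$, and the downward rule never uses an empty column. The second
starts from $\{1\},\{2\},\{3,4\}$ and moves mass of symbol $1$ to the column of
symbol $2$, which is neither empty nor largest. Neither transfer follows a rule,
a contradiction.
\end{proof}

\end{document}
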